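# Battery Cycling in Single-Generator, Single-Load Optimal Power Flow under Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chandy, Low, Topcu and Xu considered a generator with quadratic cost, an ideal battery and a single load. They showed that if the marginal cost of serving the load never falls too fast, the optimal battery first charges and then discharges, and so delivers at most one full charge. We determine how much of this survives when demand is random, with finitely many scenarios, and decisions are causal. The structure persists in expectation, but it can fail in every period even if their condition holds in every scenario. For any deterministic cost coefficients, the worst-case expected number of equivalent full cycles under their condition is $\sqrt{\Lambda/2\pi}+O(\ln(\Lambda+2))$, where $\Lambda$ is an explicit function of the coefficients. Over $T$ periods with coefficients in a fixed positive interval, this is asymptotically $\sqrt{\ln T/4\pi}$. If the coefficients may also vary randomly in such an interval, the worst case is of order $\ln T$.

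## I. INTRODUCTION

Storage couples the periods of an optimal power flow (OPF) problem, and a basic question is what shape the optimal schedule then has. Chandy, Low, Topcu and Xu [1] answered it for a single generator and a single load (SGSL). Under a condition, A1, that limits how fast cost-weighted demand may fall, optimal generation crosses demand at most once. The battery level is therefore unimodal, and the total energy discharged is at most the battery's capacity. Their model is deterministic, and they list random demand and generation among its needed extensions.

In this paper we find how far the theorem extends in that direction. The obstacle is the revision of forecasts. An operator who has begun to discharge may learn that a later peak will be higher than expected, and recharge. We measure the effect by the expected energy discharged divided by the capacity, that is, by equivalent full cycles.

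Stochastic storage control has a large literature. Threshold and related policies are derived in [2], [3], [4]. Convex costs with multiplicative martingale uncertainty are treated in [5], and buffering against shocks in [6]. We are not aware of an earlier bound on cycling for the stochastic version of [1].

Several of our tools have precedents. The optimality condition is a stochastic Euler inequality of the kind used in consumption smoothing [7]. That a quadratic-cost controller moves toward a conditionally expected target is known in optimal trading [8]. The closest mathematical result is that of Mertens and Zamir [9]: the largest expected total variation of an $n$-step martingale in $[0,1]$ started at $1/2$ is asymptotically $\sqrt{n/2\pi}$. De Meyer [10] derived it by duality from a central limit theorem, and Neyman [11] treated larger simplices. We borrow De Meyer's idea of dualizing with signs. The process we must bound, however, is a time-varying moving average of a supermartingale, and only the average is confined to $[0,1]$. Averaging changes the order of growth, and the supermartingale's drift doubles the leading constant.

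Section II states the model. Section III treats random demand with deterministic cost coefficients. It shows that single crossing holds in the mean and gives asymptotically matching upper and lower bounds on cycling. Section IV shows that random cost coefficients in a fixed interval raise the worst case from order $\sqrt{\ln T}$ to order $\ln T$. Section V concludes.

## II. MODEL AND PROBLEM FORMULATION

We place the SGSL model of [1] on a finite set of scenarios, each of positive probability. The information available in periods $1,\dots,T$, with $T\ge2$, is a filtration $\mathcal F_1\subseteq\dots\subseteq\mathcal F_T$. It may include forecasts. The demand $d(t)$, the cost coefficient $\gamma(t)$ and the chosen generation $g(t)$ are $\mathcal F_t$-measurable.

The battery is lossless and has no rate limit. Its discharge $r(t)$ and level $b(t)$ satisfy

$$r(t)=d(t)-g(t),\qquad b(t)=b(t-1)-r(t),\tag{1}$$

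$$g(t)\ge0,\qquad 0\le b(t)\le B,\tag{2}$$

with $b(0)\in(0,B)$ given. As in [1], the line is assumed able to carry the demand. With a battery cost $h$, the problem is

**Stochastic OPF-S**

$$\min\ \mathbb E\sum_{t=1}^T\Big\{\tfrac12\gamma(t)g(t)^2+h(b(t))\Big\}\quad\text{s.t. (1), (2).}\tag{3}$$

We use the following assumptions. The first two are those of [1], imposed in every scenario and at every battery level. The third is weaker than the second.

- **A0:** $d(t)>0$, $\gamma(t)>0$, and $h$ is differentiable on $[0,B]$ with $h'<0$.
- **A1:** $\gamma(t)d(t)-\gamma(t+1)d(t+1)<-h'(b)$ for all $t<T$ and $b\in[0,B]$.
- **A1′:** $\gamma(t)d(t)-\mathbb E[\gamma(t+1)d(t+1)\mid\mathcal F_t]\le-h'(b)$ for all $t<T$ and $b\in[0,B]$.

An optimal policy exists by compactness. Its expected number of equivalent full cycles is

$$N:=\frac1B\,\mathbb E\sum_{t=1}^T[r^*(t)]^+.\tag{4}$$

For deterministic data satisfying A0 and A1, [1, Theorem 1] gives $N\le1$.

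**Notations.** A star marks an optimal value. We write $[x]^+=\max(x,0)$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. A *node* at time $t$ is an atom of $\mathcal F_t$. The *linear* battery cost is $h(b)=\alpha(B-b)$. With this cost the optimal policy is unique.

## III. RANDOM DEMAND

Unless stated otherwise, $\gamma$ is deterministic in this section.

### A. Optimality condition

Under A0, every optimal policy has $g^*(t)>0$, and wherever $b^*(t)<B$ it satisfies

$$\gamma(t)g^*(t)\ge-h'(b^*(t))+\mathbb E_t[\gamma(t+1)g^*(t+1)].\tag{5}$$

The last term is absent for $t=T$.

To see this, use backward induction and suppose $g^*(t+1)>0$ everywhere. At a node with $b^*(t)<B$, we may raise $g(t)$ and $b(t)$ by a small amount and lower $g(t+1)$ by the same amount. The cost cannot decrease, which gives (5), and hence $g^*(t)>0$. At a node with $b^*(t)=B$, we have $g^*(t)\ge d(t)>0$.

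Put $X(t):=\gamma(t)r(t)$. Under A0 and A1′,

$$X^*(t)\le\mathbb E_tX^*(t+1),\qquad t<T.\tag{6}$$

If $b^*(t)<B$, this follows from (5) and A1′. If $b^*(t)=B$, then $X^*(t)\le0\le X^*(t+1)$. Both (5) and (6) also hold for random $\gamma$, by the same arguments.

For any schedule, define

$$\tau(t):=\sum_{j=t}^T\frac1{\gamma(j)},\qquad a_t:=\frac1{\gamma(t)\tau(t)},\qquad z(t):=b(t)-\tau(t+1)X(t),\tag{7}$$

where $\tau(T+1)=0$. Thus $0<a_t<1$ for $t<T$, and $a_T=1$. The quantity $z(t)$ is the level at which the battery would finish if $X$ were held at its present value. Since also $z(t)=b(t-1)-\tau(t)X(t)$, we have

$$z(t+1)-z(t)=-\tau(t+1)\big(X(t+1)-X(t)\big),\tag{8}$$

$$b(t)=(1-a_t)\,b(t-1)+a_tz(t).\tag{9}$$

By (6) and (8), $z^*$ is a supermartingale. It is nonnegative because $z^*(T)=b^*(T)\ge0$. So the optimal battery level is a moving average of a nonnegative supermartingale.

### B. Optimal solution

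The first result describes what remains of single crossing.

*Theorem 1:* Suppose A0 and A1′ hold.

1) The sequence $\gamma(t)\,\mathbb Er^*(t)$ is nondecreasing. Hence $\mathbb Eg^*$ crosses $\mathbb Ed$ at most once, from above, and $\mathbb Eb^*$ is unimodal.

2) Suppose also that A1 holds, that $h$ is convex, and that the demands are independent and generate the filtration. Then $\gamma(t)r^*(t)$ is nondecreasing in every scenario, and $N\le1$.

Part 2 shows that noise alone does not destroy the structure. Information about future demand does. To quantify this, define the *effective horizon*

$$\Lambda:=\sum_{t=1}^Tw_t,\qquad w_t:=\frac{a_t}{2-a_t}=\frac{\tau(t)-\tau(t+1)}{\tau(t)+\tau(t+1)}.\tag{10}$$

Our main result is the following.

*Theorem 2:* Fix $T$, $B$, $b(0)$ and any positive deterministic $\gamma$.

1) Under A0 and A1′, every optimal policy satisfies

$$N\le\min\Big\{\sqrt\Lambda,\ \ \sqrt{\frac{\Lambda}{2\pi}}+\ln(\Lambda+2)+7\Big\}.$$

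2) For the linear battery cost with any $\alpha>0$, there is a demand process satisfying A0 and A1 for which

$$N\ge\sqrt{\frac{\Lambda}{2\pi}}-\ln(\Lambda+2)-3.$$

The demand can be taken to be a finite, time-inhomogeneous Markov chain that generates the filtration.

For constant $\gamma$, we have $\Lambda=1+\frac13+\dots+\frac1{2T-1}$. More generally, suppose $\max\gamma/\min\gamma\le\kappa$. For $t<T$,

$$w_t=\tanh(x_t/2),\qquad x_t:=\ln\frac{\tau(t)}{\tau(t+1)}\le\frac\kappa{T-t}.$$

The $x_t$ sum to $\ln T+O_\kappa(1)$, and $\tanh x=x+O(x^3)$. Hence $\Lambda=\frac12\ln T+O_\kappa(1)$, and the worst case is

$$\sup N=\sqrt{\frac{\ln T}{4\pi}}+O_\kappa(\ln\ln T).$$

If instead $\gamma(t)=q^t$ for a fixed $q>1$, then $a_t\ge1-1/q$ and the worst case is of order $\sqrt T$.

So no bound independent of $T$ can replace the deterministic bound $N\le1$. For constant $\gamma$, however, the growth is very slow, and at practical horizons the relevant statement is $N\le\sqrt\Lambda$. It gives $N<1.7$ for $T=24$ and $N<2.4$ for $T=8760$.

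The next result shows that many cycles of any fixed depth are unlikely. Say that the battery makes *$k$ cycles between $b_-$ and $b_+$* if there are times $t_0<\dots<t_{2k}$ with $b(t_j)\ge b_+$ for even $j$ and $b(t_j)\le b_-$ for odd $j$.

*Theorem 3:* Let $0<b_-<b_+<B$ and $k\ge1$. Under A0 and A1′, an optimal battery makes $k$ cycles between $b_-$ and $b_+$ with probability at most $(b_-/b_+)^k$. For every $\varepsilon>0$ and every $\gamma$ with $\Lambda$ large enough, some instance satisfying A0 and A1, with linear battery cost, comes within $\varepsilon$ of this bound.

#### Example 1: A crossing in every period.

Fix any $\gamma$, any $\varepsilon>0$, and the linear battery cost with any $\alpha>0$. There is a demand process satisfying A0 and A1 for which, with probability at least $1-\varepsilon$, the difference $g^*(t)-d(t)$ changes sign at all $T-1$ opportunities.

#### Example 2: Flat demand with one uncertain peak.

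Let $\gamma\equiv1$. There is an instance in which demand equals a constant $Y$ up to time $T-1$ and $d(T)\in[Y,Y+B]$. The operator receives a stream of signals about $d(T)$. For the linear battery cost with all sufficiently small $\alpha>0$, depending on $T$, assumptions A0 and A1 hold and

$$N\ge\frac12\sqrt{\frac\Lambda{2\pi}}-\ln(\Lambda+2)-3.$$

Forecasts of a single number thus suffice for half the worst case, asymptotically.

### C. Proofs

*Proof of Theorem 1:* Part 1 follows by taking expectations in (6).

For part 2, fix a node at time $t<T$. If $b^*(t)=B$, then $X^*(t)\le0\le X^*(t+1)$, so suppose $b^*(t)<B$. By independence, the optimal expected cost after period $t+1$ is the same convex function $J$ of $b(t+1)$ at all successors of the node. Let $\Phi=h+J$ on $[0,B]$ and $\Phi=+\infty$ elsewhere.

Since $g^*(t+1)>0$, the decisions $(g,r)$ at each successor satisfy $-\gamma(t+1)g\in\partial\Phi(b^*(t)-r)$. Monotonicity of $\partial\Phi$ gives $(g-g')(r-r')\ge0$ for any two successors. Because $g+r=d(t+1)$, both $g$ and $r$ are smallest at the successor with the smallest demand $d_0$. Therefore, at every successor,

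$$X^*(t+1)\ge\gamma(t+1)d_0-\mathbb E_t[\gamma(t+1)g^*(t+1)]>X^*(t),$$

where the last step uses A1 and (5). ∎

All our lower bounds rest on the following converse to (6).

*Lemma 1:* Let $\gamma>0$ be adapted, possibly random. Let $b$ be an adapted schedule in $[0,B]$ with $b(T)=0$, and suppose $X=\gamma r$ is a submartingale. For any $\alpha,\varepsilon>0$, there is a demand satisfying A0 and A1, with linear battery cost, such that $|b^*(t)-b(t)|<\varepsilon$ everywhere. Moreover, one can arrange $\mathcal F_t=\sigma(d(t))$ for all $t$.

*Proof:* Put $d(t)=\mu(t)/\gamma(t)$, where

$$\mu(1)=Y,\qquad\mu(t+1)=\mu(t)-\alpha+\mathbb E_tX(t+1)-X(t).\tag{11}$$

Under the schedule $b$, the marginal generation cost is $\lambda(t)=\mu(t)-X(t)$. It satisfies $\lambda(t)=\alpha+\mathbb E_t\lambda(t+1)$. Take $Y$ so large that $d>B$ and $\lambda(T)\ge\alpha$ everywhere. Then $g\ge0$ is automatic, and (3) minimizes a strictly convex quadratic in the battery levels over a cube.

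For another feasible schedule $b+\Delta$, with $\Delta(0)=0$, the cost increases by at least

$$\mathbb E\sum_t\big\{\lambda(t)(\Delta(t)-\Delta(t-1))-\alpha\Delta(t)\big\}=\mathbb E[(\lambda(T)-\alpha)\Delta(T)]\ge0.$$

So $b$ is the minimizer. This part also holds for $\alpha=0$.

By (11), $\mu(t)-\mu(t+1)\le\alpha$. Adding $\eta t$ to $\mu(t)$, for a small $\eta>0$, gives A1. A further, smaller perturbation makes $d(t)$ take distinct values at distinct nodes, so that the demand encodes the information. These changes affect only the linear and constant terms of the quadratic, on which the minimizer depends continuously. ∎

For deterministic $\gamma$, (8) and (9) show that Lemma 1 applies to the moving average of any supermartingale $z$ with values in $[0,B]$ and $z(T)=0$.

For Lemmas 2–4 and the proof of Theorem 2, measure energy in units of $B$, so that $B=1$. Let $z$ be any nonnegative supermartingale whose moving average (9) stays in $[0,1]$. Note that $z$ itself may be far above 1. For $\delta\ge0$, put

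$$u_t=1+\delta-b(t),\qquad V_t=[1+\delta-z(t)]^+,\qquad e_t=a_t[z(t)-1-\delta]^+.$$

Then $V$ is a submartingale in $[0,1+\delta]$, we have $u_t\in[\delta,1+\delta]$, and $e_t=0$ unless $V_t=0$. Equation (9) becomes

$$r(t)=u_t-u_{t-1}=a_t(V_t-u_{t-1})-e_t.\tag{12}$$

The next lemma gives the explicit bound and controls the truncation error $e_t$.

*Lemma 2:* We have $\mathbb E\sum_t[r(t)]^+\le\sqrt\Lambda$. For $\delta>0$,

$$\mathbb E\sum_te_t\le(1+\delta)\ln(1+1/\delta)+1.$$

*Proof:* If $P(u,V)$ is convex and nondecreasing in $V$, then $\mathbb EP(u_t,V_t)\le\mathbb EP(u_t,V_{t+1})$. Telescoping gives

$$\mathbb E\sum_{t=1}^T\big\{P(u_t,V_t)-P(u_{t-1},V_t)\big\}\le\max P-\min P,\tag{13}$$

with the extremes taken over $[\delta,1+\delta]\times[0,1+\delta]$.

First take $\delta=0$ and $P=V^2-([V-u]^+)^2$. This function has values in $[0,1]$, and $\partial_VP=2\min(u,V)$. If $r(t)\le0$, then $V_t\le u_t\le u_{t-1}$, and the summand in (13) is zero. If $r(t)>0$, then

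$$V_t-u_{t-1}=\frac{r(t)}{a_t},\qquad V_t-u_t=\frac{(1-a_t)r(t)}{a_t},$$

and the summand is $r(t)^2/w_t$. Thus $\mathbb E\sum_t([r(t)]^+)^2/w_t\le1$, and Cauchy–Schwarz gives the first claim.

Next take $\delta>0$ and $P=V\ln(u/\delta)-u$, so that $\partial_uP=(V-u)/u$. If $V_t>0$, then $u$ moves toward $V_t$ without passing it, and the summand is at least $0=e_t$. If $V_t=0$, the summand is $a_tu_{t-1}+e_t\ge e_t$. Now (13) gives the second claim. ∎

For the sharp constant we test $r$ against adapted signs $s_t\in\{-1,1\}$. Define, backward from $k_T=0$,

$$K_t=a_ts_t+(1-a_t)k_t,\qquad k_t=\mathbb E_tK_{t+1},\qquad\xi_{t+1}=K_{t+1}-k_t.\tag{14}$$

Then $|K_t|,|k_t|\le1$, and $\xi_2,\dots,\xi_T$ are martingale differences bounded by 2.

*Lemma 3:* For any adapted signs,

$$\Big|\,\mathbb E\sum_{t=1}^Ts_tr(t)-\mathbb E\sum_{t=2}^T\xi_tV_t\Big|\le2(1+\delta)+2\,\mathbb E\sum_te_t.$$

*Proof:* Let $D_t=V_t-u_{t-1}$. For $t<T$, (12) gives

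$$(1-a_t)D_t=D_{t+1}-(V_{t+1}-V_t)-e_t.$$

The left side is $\mathcal F_t$-measurable, so (14) yields

$$\mathbb E[a_ts_tD_t]=\mathbb E\big[K_tD_t-K_{t+1}D_{t+1}+K_{t+1}(V_{t+1}-V_t+e_t)\big].$$

Also $a_Ts_TD_T=K_TD_T$. Summing and using (12) again,

$$\mathbb E\sum_ts_tr(t)=\mathbb E\Big[\sum_{t\ge2}\xi_tV_t+K_1D_1+\sum_{t<T}k_t(\mathbb E_tV_{t+1}-V_t)+\sum_t(k_t-s_t)e_t\Big].$$

Here $|K_1D_1|\le1+\delta$ and $|k_t-s_t|\le2$. The terms $\mathbb E_tV_{t+1}-V_t$ are nonnegative, and their sum has expectation at most $1+\delta$. ∎

The next lemma compares the cumulative effect of the $\xi_t$ with a Gaussian variable of variance $\Lambda$. The comparison is nearly attained when the signs form the Markov chain with $s_1=1$ and

$$\mathbb E_ts_{t+1}=\frac{(1-a_t)(2-a_{t+1})}{2-a_t}\,s_t.\tag{15}$$

The coefficient lies in $[0,1)$, so this chain exists.

*Lemma 4:* Let $Q$ be adapted, with $Q_1=0$ and $|Q_{t+1}|=|Q_t+\xi_{t+1}|$. For any adapted signs,

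$$\mathbb E|Q_T|\le\sqrt{2(\Lambda+2)/\pi}+\ln(\Lambda+2).$$

For the signs (15),

$$\mathbb E|Q_T|\ge\sqrt{2\Lambda/\pi}-\ln(\Lambda+2)-1.$$

*Proof:* Since $a_t^2/w_t+(1-a_t)^2=1$, Cauchy–Schwarz applied to (14) gives

$$K_t^2\le w_t+k_t^2.\tag{16}$$

For the signs (15), backward induction gives $K_t=s_t/(2-a_t)$ and $k_t=(1-a_t)K_t$. So (16) is then an equality.

Let $\zeta$ be a standard normal variable with density $\varphi$, and set

$$G(x,v)=\mathbb E|x+\sqrt v\,\zeta|,\qquad F_\pm(x,v)=G(x,v)\pm\ln v.$$

With $y=x/\sqrt v$, we have

$$G_v=\tfrac12G_{xx}=\frac{\varphi(y)}{\sqrt v},\qquad G_{xv}=-\frac{y\varphi(y)}v,\qquad G_{vv}=\frac{(y^2-1)\varphi(y)}{2v^{3/2}}.$$

Fix $x_0\in\mathbb R$ and $v_0\ge2$, and consider the curve $(x,v)=(x_0+K,\ v_0-K^2)$ for $|K|\le1$. Along it $v\ge1$, and

$$\frac{d^2G}{dK^2}=G_{xx}-2G_v-4KG_{xv}+4K^2G_{vv}.$$

The first two terms cancel. Since $|y\varphi(y)|\le1/4$ and $|(y^2-1)\varphi(y)|\le1/2$, the rest has absolute value at most $2/v$. The second derivative of $\ln v$ along the curve is at most $-2/v$. Hence $F_+$ is concave along the curve and $F_-$ is convex.

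Put $v_t=2+\sum_{j\ge t}w_j-K_t^2$. Apply Jensen's inequality conditionally on $\mathcal F_t$, with $x_0=Q_t-k_t$, $v_0=2+\sum_{j>t}w_j$ and $K=K_{t+1}$. As $F_+$ is even in $x$ and increasing in $v$, (16) gives

$$\mathbb E_tF_+(Q_{t+1},v_{t+1})\le F_+(Q_t,\,v_0-k_t^2)\le F_+(Q_t,v_t).$$

For the signs (15) we have $v_0-k_t^2=v_t$, and the same argument gives

$$\mathbb E_tF_-(Q_{t+1},v_{t+1})\ge F_-(Q_t,v_t).$$

Both claims follow by iterating these inequalities. At the endpoints we use $\Lambda\le v_1\le\Lambda+2$, $v_T=2$, $G(0,v)=\sqrt{2v/\pi}$, $F_+(x,2)\ge|x|$ and $F_-(x,2)\le|x|+1$. ∎

*Proof of Theorem 2:* For every feasible schedule, $|\sum_tr(t)|\le1$. Therefore

$$\Big|\sum_t[r(t)]^+-\tfrac12\sum_t|r(t)|\Big|\le\tfrac12.\tag{17}$$

*Upper bound.* Apply the lemmas to $z=z^*$. Lemma 2 gives $N\le\sqrt\Lambda$.

Choose adapted signs with $s_tr^*(t)=|r^*(t)|$. Let $Q_1=0$ and $Q_{t+1}=|Q_t+\xi_{t+1}|$. Since $Q\ge0$ and $V$ is a nonnegative submartingale,

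$$\mathbb E[Q_{t+1}V_{t+1}]\ge\mathbb E[(Q_t+\xi_{t+1})V_{t+1}]\ge\mathbb E[Q_tV_t]+\mathbb E[\xi_{t+1}V_{t+1}].$$

Hence $\mathbb E\sum_t\xi_tV_t\le(1+\delta)\mathbb EQ_T$. With $L=\Lambda+2\ge3$, Lemmas 2–4 and (17) give

$$N\le\tfrac32+(1+\delta)\Big(\sqrt{L/2\pi}+\tfrac12\ln L+1+\ln(1+1/\delta)\Big).$$

Take $\delta=L^{-1/2}$. The large bracket is at most $\sqrt{L/2\pi}+\ln L+2$, and $\delta$ times this is less than $2.3$. Finally, $\sqrt{L/2\pi}\le\sqrt{\Lambda/2\pi}+0.6$. The constants add to less than 7.

*Lower bound.* Let the signs be the chain (15), and let them generate the filtration. Use Lindley's recursion [12],

$$R_1=0,\qquad R_{t+1}=[R_t+\xi_{t+1}]^+,$$

and define

$$V_t=\mathbb P\big(R_j>0\text{ for all }t\le j\le T\ \big|\ \mathcal F_t\big).$$

The events increase with $t$, so $V$ is a submartingale in $[0,1]$.

If $R_t+\xi_{t+1}\le0$, then $V_{t+1}=0$. Hence $R_{t+1}V_{t+1}=(R_t+\xi_{t+1})V_{t+1}$ always. If $R_t>0$, then $V_t=\mathbb E_tV_{t+1}$. Hence $R_tV_t=R_t\,\mathbb E_tV_{t+1}$ always. Telescoping gives

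$$\mathbb E\sum_t\xi_tV_t=\mathbb E[R_TV_T]=\mathbb ER_T.$$

Again let $Q_1=0$ and $Q_{t+1}=|Q_t+\xi_{t+1}|$. Then $Q_t\le R_t+2$ by induction. Indeed, the inequality is inherited if $Q_t+\xi_{t+1}\ge0$, and otherwise $Q_{t+1}\le|\xi_{t+1}|\le2$. By Lemma 4,

$$\mathbb E\sum_t\xi_tV_t\ge\sqrt{2\Lambda/\pi}-\ln(\Lambda+2)-3.$$

Put $z=1-V$ and define $b$ by (9). Lemma 3 applies with $\delta=0$ and $e_t=0$. Together with (17), it gives

$$\mathbb E\sum_t[r(t)]^+\ge\sqrt{\Lambda/2\pi}-\tfrac12\ln(\Lambda+2)-3.$$

Now replace $z(T)$ by 0. This preserves the supermartingale property and can only increase $r(T)$. Lemma 1, with $\varepsilon$ small, gives the required demand. It is Markov because $\mathcal F_t=\sigma(d(t))$. ∎

*Proof of Theorem 3:* By (9), whenever $b^*$ passes from above $b_-$ to at most $b_-$, we have $z^*\le b_-$. Whenever it passes from below $b_+$ to at least $b_+$, we have $z^*\ge b_+$. So $k$ cycles force $k$ upcrossings of $[b_-,b_+]$ by $z^*$. By optional stopping, a nonnegative supermartingale that is at most $b_-$ later reaches $b_+$ with conditional probability at most $b_-/b_+$. Iterating gives the bound. This last step is Dubins' upcrossing inequality [13].

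For sharpness, fix a small $\eta>0$. Since $w_t\le a_t\le1$, for large $\Lambda$ we can form $2k+1$ consecutive blocks of periods, starting at 1 and ending before $T$, each with $\sum a_t>\ln(B/\eta)$. Number them $0,\dots,2k$.

Let $z=b_++\eta$ on even blocks and $z=b_--\eta$ on odd blocks, except that each upward jump succeeds only with probability $(b_--\eta)/(b_++\eta)$. After a failure, and after the last block, let $z=0$. This is a supermartingale in $[0,B]$.

At the end of each block, $|b-z|\le B\prod(1-a_t)<\eta$, where the product runs over that block. If all $k$ jumps succeed, the battery therefore makes $k$ cycles, with strict inequalities. Lemma 1 preserves them, and taking $\eta$ small gives the claim. ∎

*Verification of Example 1:* Take $0<\eta<\min\{b(0),B-b(0)\}$. For $t<T$, let $z(t)=b(0)-(-1)^{T-t}\eta$, except that each upward jump succeeds only with probability $(b(0)-\eta)/(b(0)+\eta)$. After a failure, and at time $T$, let $z=0$. This is a supermartingale in $[0,B]$.

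If no failure occurs, (9) gives $|b(t)-b(0)|<\eta$ for all $t<T$. So $r(t)=a_t(b(t-1)-z(t))$ is nonzero with sign $(-1)^{T-t}$ for all $t\le T$. The probability of no failure tends to 1 as $\eta\to0$, and Lemma 1 preserves the signs. ∎

*Verification of Example 2:* Normalize $B=1$, and let the signals be the chain (15). Put $Q_t=\xi_2+\dots+\xi_t$ and $V_t=\mathbb P(Q_T>0\mid\mathcal F_t)$. Then

$$\mathbb E\sum_t\xi_tV_t=\mathbb E\big([Q_T]^+\big)=\tfrac12\mathbb E|Q_T|.$$

For $z=1-V$, Lemmas 3 and 4 and (17) give an expected discharge of at least

$$\tfrac12\sqrt{\Lambda/2\pi}-\tfrac14\ln(\Lambda+2)-\tfrac74.$$

Reset $z(T)$ to 0 as before, and use (11) with $\alpha=0$. Since $z$ is a martingale up to time $T-1$, (8) gives $d(t)=Y$ for $t<T$ and $d(T)=Y+z(T-1)$. This demand is nondecreasing, so A1 holds for every $\alpha>0$. Continuity of the minimizer in $\alpha$ completes the proof. ∎

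## IV. RANDOM GENERATION COST

We now let $\gamma$ be random as well. Inequality (6) still holds, but $\tau(t)$ is no longer known at time $t$, so the moving-average argument is unavailable. The order of growth in fact changes.

*Theorem 4:* Let $\kappa>1$.

1) Suppose A0 and A1′ hold and $1\le\gamma(t)\le\kappa$. Then $r^*(t)\le\kappa B/(T+1-t)$ in every scenario. In particular, $N\le\kappa(1+\ln T)$.

2) There are constants $c>0$ and $C$, depending only on $\kappa$ and $b(0)/B$, with the following property. For every $T$ and the linear battery cost with any $\alpha>0$, some instance with $\gamma(t)\in\{1,\kappa\}$ satisfies A0 and A1 and has $N\ge c\ln T-C$.

*Proof:* 1) Fix a node with $X^*(t)>0$. Let $\sigma$ be the first later time at which $X^*\le0$, or $T+1$ if there is none. By (6) and optional stopping, for $t\le j\le T$,

$$X^*(t)\le\mathbb E_t\big[X^*(j)\mathbf 1(j<\sigma)\big].$$

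The battery discharges throughout $t\le j<\sigma$, by at most $B$ in total. Summing over $j$ gives $(T+1-t)X^*(t)\le\kappa B$. Finally, $r^*(t)\le X^*(t)$.

2) Normalize $B=1$. Choose $p$ with $1/2<p<\kappa/(1+\kappa)$. Since $p/\kappa<1-p$, there is a $\theta\in(0,1/2]$ with

$$m:=p\ln(1-\theta/\kappa)+(1-p)\ln(1+\theta)>0.$$

Fix an integer $M\ge2/(2p-1)$ and let $n=\lfloor\log_M(T-1)\rfloor$. By enlarging $C$, we may assume $n\ge1$.

Place $n$ consecutive blocks, of lengths $\ell_j=M^{n-j}$ for $j=1,\dots,n$, so that the last ends at time $T-1$. Before them, let $\gamma=1$ and $X=0$. Let $\beta_j$ be the battery level on entering block $j$. At the start of the block, an independent coin selects one of two modes for the whole block.

- With probability $p$, set $\gamma=\kappa$ and $X=\theta\beta_j/\ell_j$. Then $\beta_{j+1}=(1-\theta/\kappa)\beta_j$.
- Otherwise set $\gamma=1$. If $\beta_j\le1/2$, set $X=-\theta\beta_j/\ell_j$, so that $\beta_{j+1}=(1+\theta)\beta_j$. If $\beta_j>1/2$, set $X=0$.

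At time $T$, set $\gamma=1$ and empty the battery. The level stays in $[0,1]$ throughout.

We check that $X$ is a submartingale. It is constant within blocks and has positive mean on entering the first. On entering block $j+1$, its conditional mean is at least

$$(2p-1)\frac{\theta\beta_{j+1}}{\ell_{j+1}}\ge\frac{(2p-1)M}{2}\cdot\frac{\theta\beta_j}{\ell_j}\ge\frac{\theta\beta_j}{\ell_j},$$

which is at least its value in block $j$. At the last step, $X(T)=\beta_{n+1}\ge\theta\beta_n\ge X(T-1)$.

Let $H$ be the expected number of blocks with $\beta_j>1/2$. The conditional mean increment of $\ln\beta_j$ is at least $-\ln2$ in those blocks and equals $m$ in the others. Hence

$$0\ge\mathbb E\ln\beta_{n+1}\ge\ln b(0)+m(n-H)-H\ln2.$$

Each block with $\beta_j>1/2$ has conditional expected discharge at least $p\theta/2\kappa$. The total expected discharge is therefore at least

$$\frac{p\theta}{2\kappa}\cdot\frac{mn+\ln b(0)}{m+\ln2}.$$

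Since $n\ge\log_MT-2$, Lemma 1 completes the proof. ∎

## V. CONCLUSION

For one generator, one load and an ideal battery, we have determined how far the single-crossing theorem of [1] extends to finite scenario trees under A0 and A1. With deterministic cost coefficients, it holds for the mean schedule but can fail in every period of a typical scenario. The worst-case expected number of equivalent full cycles is $\sqrt{\Lambda/2\pi}$ up to a logarithmic error. For coefficients in a fixed positive interval, this is of order $\sqrt{\ln T}$, and it becomes $\ln T$ if the coefficients may vary randomly.

Several questions remain open. We do not know whether the error term in Theorem 2 is bounded, and we have not found the sharp constant in Theorem 4. Our upper bounds also do not cover losses, rate limits, or several batteries in a congested network.
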